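\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\mathcal R_n}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\aQ}{\alpha_{\mathrm Q}}
\newcommand{\aF}{\alpha_{\mathrm F}}
\newcommand{\aN}{\alpha_{\mathrm N}}
\DeclareMathOperator{\osc}{osc}

\title{Minimax and adaptive estimation of $L^p$ Sobolev energies on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate, logarithms included, for estimating the energies
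$\int|(-\Delta)^{r/2}f|^p$ and $\int|\nabla f|^p$ of a bounded density in a ball of
$H^s(\Sd)$. The result covers every dimension, every order $r>0$ and every
$p\ge1$ that is not an even integer, with $s>r$ if $p<2$ and $s>r+d/2$ if $p>2$.
There are four regimes. One of them is caused by the nodal set of the derivative,
and its exponent does not depend on the dimension. It shows that no Sobolev order
$s$ allows root-$n$ estimation unless $p>r+1/2$.

The upper bound is attained by a $U$-statistic that splits the integrand into
amplitude bands and gives each band its own resolution. We also find the exact
price of adaptation to $s$ in each regime.
\end{abstract}

\section{Introduction}

Integrals of powers of derivatives are the standard measures of the roughness of
a density. They include the integrated squared derivatives used in bandwidth
selection, the total variation, and the $p$-Dirichlet energy. We consider
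\[
T(f)=\int_{\Sd}|Df(x)|^p\dd x,\qquad
D=(-\Delta_{\Sd})^{r/2}\quad\text{or}\quad D=\nabla_{\Sd}\ \ (r=1),
\]
and ask how well $T(f)$ can be estimated from $n$ independent observations with
density $f\in H^s(\Sd)$. Durastanti \cite{Dur} studied the case $p=2$ with needlet
estimators, and pointed to non-Hilbertian functionals, such as $L^p$ energies and
Besov-type norms, as calling for different methods.

Two lines of work bear on the question. The first concerns smooth integrands. For
these, Bickel and Ritov \cite{BR}, Birg\'e and Massart \cite{BM} and Laurent
\cite{Lau} obtained, in dimension one, the rate $n^{-1/2}+n^{-4(s-r)/(4s+1)}$. In
particular, enough smoothness always yields the parametric rate. The price of
adaptation for quadratic functionals was found by Efromovich and Low \cite{EL}.
The second line concerns nonsmooth functionals without derivatives. Following
Lepski, Nemirovski and Spokoiny \cite{LNS} and Cai and Low \cite{CL}, Han, Jiao and
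Mukherjee \cite{HJM} obtained the rate $(n\log n)^{-s/(2s+1)}$ for a non-even $L^p$
norm of a signal in white noise. Norms of a density are studied by Goldenshluger and
Lepski \cite{GL}.

When a nonsmooth integrand is applied to a derivative, an obstruction appears that
is absent from both theories. We prove that, for $p$ not an even integer, the minimax
root mean squared error is of order
\begin{equation}\label{eq:intro}
\underbrace{n^{-1/2}}_{\text{parametric}}
+\underbrace{n^{-\frac{4(s-r)}{4s+d}}}_{\text{quadratic}}
+\underbrace{(n\log n)^{-\frac{p(s-r)}{2s+d}}}_{\text{flat}}
+\underbrace{n^{-\frac{s-r+p-1/2}{2s}}}_{\text{nodal}},
\end{equation}
where the last term is replaced by $\sqrt{\log n/n}$ when $p=r+1/2$. We assume
$s>r$ if $p<2$, and $s>r+d/2$ if $p>2$.

The third term comes from regions where $Df$ is nearly zero, and is the analogue
of the rate in \cite{HJM}. The fourth, which to our knowledge is new, is already
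present near a single smooth positive density for which $Df$ vanishes transversally
on a hypersurface. There $|Df|^{p-2}Df$ has only $p-1/2$ derivatives in $L^2$, whereas
a square-integrable influence function requires $r$ of them. Thus the $p$-Dirichlet
energy can be estimated at the root-$n$ rate over some Sobolev ball if and only if
$p>3/2$.

The upper bound has two ingredients. The first is an endpoint composition estimate,
which shows that no zero set is worse than a transversal one. The second is a
Littlewood--Paley decomposition of the integrand $|z|^p$, in which each band is
evaluated at a resolution adapted to its amplitude. Unbiased estimation of
band-limited approximations goes back to Kolmogorov, and was developed by Zhou and Li
\cite{ZL} for smooth functions of a Gaussian mean. We combine it with a hyperbolic
truncation of frequency interactions, in the spirit of \cite{KP,RLTV}.

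Section~\ref{sec:geom} contains the analytic tools. Section~\ref{sec:est} constructs
the estimator and states the minimax theorem, and Section~\ref{sec:adapt} treats
adaptation. Section~\ref{sec:ex} works out an example. The proofs are in
Section~\ref{sec:proofs}.

\section{Sobolev geometry and nonlinear energies on the sphere}\label{sec:geom}

We fix $d\ge1$, $r>0$ and $p\ge1$, with $p$ not an even integer. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on the sample
size, the resolution, or the density within its class. Vectors and tensors carry the
Euclidean norm $|\cdot|$.

\subsection{Spectral analysis}

The surface measure $\mathrm dx$ is normalized to have mass one. Let $\Pi_\ell$ be the
projection onto the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$.
On this space $-\Delta=\ell(\ell+d-1)$, and $\dim\mathcal H_\ell\asymp(1+\ell)^{d-1}$.
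For real $L>0$ put $P_L=\sum_{\ell\le L}\Pi_\ell$. We write
$f^{(s)}=(-\Delta)^{s/2}f$ and $\|f\|_{H^s}=\|f\|_2+\|f^{(s)}\|_2$.

The generators of rotations $\Omega_{ij}=x_i\partial_j-x_j\partial_i$, $i<j$, satisfy
$\sum\Omega_{ij}^2=\Delta$ and $\sum(\Omega_{ij}f)^2=|\nabla f|^2$. We may therefore
represent the gradient by $Df=(\Omega_{ij}f)_{i<j}$. For both choices of $D$, the
function $Df$ then takes values in some $\R^m$, the operator $D$ commutes with every
$\Pi_\ell$, and $D^*D=(-\Delta)^r$. Let $K_L(x,y)$ be the kernel of $DP_L$. By rotation
invariance and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:basic}
\|DP_L\|_{2\to2}\lesssim L^r,\qquad
\int|K_L(x,y)|^2\dd y\lesssim L^{2r+d},\qquad
\|P_Lu\|_\infty\lesssim(1+L)^{d/2}\|u\|_2 .
\end{equation}

\subsection{The first variation of the energy}

Let $\Phi(z)=|z|^p$ and $\Psi(z)=\nabla\Phi(z)=p|z|^{p-2}z$, with $\Psi(0)=0$. The
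first variation of $T$ at $f$ is the distribution $D^*\Psi(Df)$. Its regularity is
controlled by the following estimate, which makes no assumption on the zero set.

\begin{proposition}[Endpoint composition estimate]\label{prop:comp}
Let $p>1$, $0<\beta\le p-1/2$ and $\beta<\sigma\min\{p-1,1\}$. Suppose that
$g:\Sd\to\R^m$ satisfies $\|g\|_{H^\sigma}\lesssim1$ and, if $p>2$, also
$\|g\|_\infty\lesssim1$. Then
\begin{equation}\label{eq:comp}
\|(I-P_L)\Psi(g)\|_2\lesssim L^{-\beta},\qquad L>0 .
\end{equation}
\end{proposition}

For $p=1$, \eqref{eq:comp} holds trivially with $\beta=0$.

\begin{remark}[Relation with superposition operators]
For scalar functions, the threshold $p-1/2$ is familiar from the theory of the maps
$g\mapsto|g|^\mu$ on Besov spaces; see \cite{Osw,Kat} and the survey \cite{BS}. Exact
rates require the endpoint, and the gradient requires vector-valued $g$, so we give a
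full proof.
\end{remark}

\subsection{Decomposition of the integrand}

Fix a Schwartz function $\varphi$ on $\R^m$ whose Fourier transform is real, even,
supported in the unit ball and equal to one near the origin. For $a>0$ set
\[
\Phi_a(z)=\int_{\R^m}\Phi(z-aw)\varphi(w)\dd w .
\]
We call $a$ an amplitude, since the smoothing acts on the values of $Df$.

\begin{lemma}[Amplitude bands]\label{lem:bands}
Everywhere on $\R^m$ we have $|\Phi-\Phi_a|\le Ca^p$ and
$|\Psi-\nabla\Phi_a|\le Ca^{p-1}$, as well as
\[
|\nabla^k(\Phi_a-\Phi_{2a})|\le C^ka^{p-k}\quad(k\ge1),\qquad
|\nabla^k\Phi_a|\le C^ka^{p-k}\quad(k\ge p).
\]
\end{lemma}

\section{Estimation of truncated energies}\label{sec:est}

\subsection{Statistical model}

Fix $R>1$. We observe independent $X_1,\dots,X_n$ with a common density in
\[
\F_s=\Big\{f\ge0:\ \int f=1,\ \|f^{(s)}\|_2\le R,\ \|f\|_\infty\le R\Big\}.
\]
These classes decrease as $s$ increases. The risk of an estimator over a class $\F$ is
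\[
\Risk(\widehat T,\F)=\sup_{f\in\F}\big(\E_f(\widehat T-T(f))^2\big)^{1/2}.
\]
We call $s$ \emph{admissible} if $s>r$ when $p<2$, and if $s>r+d/2$ when $p>2$.
Throughout, $s$ is admissible, $\sigma=s-r$, $g=Df$ and $g_L=P_Lg$. For $f\in\F_s$,
\begin{equation}\label{eq:approx}
\|g-g_L\|_2\le RL^{-\sigma},\qquad\text{and}\qquad
\|g\|_\infty+\sup_L\|g_L\|_\infty\lesssim1\quad\text{if }p>2 .
\end{equation}
The quadratic, flat and nodal exponents are
\[
\aQ=\frac{4\sigma}{4s+d},\qquad \aF=\frac{p\sigma}{2s+d},\qquad
\aN=\frac{\sigma+p-1/2}{2s},
\]
and $\alpha(s)$ denotes the smallest of the three. We also put
\begin{equation}\label{eq:lambda}
\lambda_n=\begin{cases}
n^{-1/2},&p>r+1/2,\\
(\log n/n)^{1/2},&p=r+1/2,\\
n^{-\aN},&p<r+1/2,
\end{cases}
\qquad\text{so that}\qquad
\lambda_n^2\asymp\frac1n\sum_{1\le\ell\le n^{1/(2s)}}\ell^{2r-2p}.
\end{equation}

\subsection{Truncation of the target functional}

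The construction depends on a small constant $\kappa\in(0,1)$ and on a parameter
$t\in\{1,\log n\}$. The value $t=\log n$ is needed only for adaptation. Define
\[
L_0=(\kappa n\log n)^{\frac1{2s+d}},\qquad
M=(n/\sqrt t)^{\frac2{4s+d}},\qquad
N=(n/t)^{\frac1{2s}},\qquad \tau=L_0^{-\sigma}.
\]
The ratios $M/L_0$ and $N/M$ grow at least like a positive power of $n$. Let
$\mathcal A=\{2^j\tau:j\ge0\}\cap(0,1]$. Put $\Theta_a=\Phi_a$ for the largest
$a\in\mathcal A$, and $\Theta_a=\Phi_a-\Phi_{2a}$ for the others. Then
$\sum_{a\in\mathcal A}\Theta_a=\Phi_\tau$.

The band $\Theta_a$ is evaluated at the resolution
\[
L_a=\min\big\{M,\ L_0(a/\tau)^{2/(2r+d)}\big\}.
\]
The empirical version of $g_L(x)$ has noise level $\nu(L)=L^{r+d/2}/\sqrt n$, and
$L_a$ is chosen so that
\begin{equation}\label{eq:xa}
x_a:=\nu(L_a)/a=\min\big\{\sqrt{\kappa\log n},\ \nu(M)/a\big\}.
\end{equation}
Frequencies between $L_a$ and $N$ enter only linearly. For $\Lambda$ in
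$\mathcal L_a=\{2^jL_a:j\ge0\}\cap(0,N)$, set
\[
W_\Lambda=P_{\min\{2\Lambda,N\}}-P_\Lambda,\qquad
L_{a,\Lambda}=\min\big\{L_a,\ M(M/\Lambda)^\vartheta\big\},\qquad
\vartheta=\frac{4r+d}{4r+2d}.
\]
Let $Q_a$ be the Taylor polynomial of degree $n$ of $\Theta_a$ at the origin. The
truncated energy is
\begin{equation}\label{eq:F}
F(f)=\sum_{a\in\mathcal A}\Big[\int Q_a(g_{L_a})\dd x
+\sum_{\Lambda\in\mathcal L_a}\int\nabla Q_a(g_{L_{a,\Lambda}})\cdot W_\Lambda g\dd x\Big].
\end{equation}

\subsection{Construction of the estimator}

The functional $F$ is a polynomial of degree at most $n$ in finitely many harmonic
coefficients $\E_fY(X_1)$. Replace each monomial $\prod_{j\le k}\E_fY_j(X_1)$ by the
average of $\prod_{j\le k}Y_j(X_{i_j})$ over all distinct indices $i_1,\dots,i_k$.
This defines a $U$-statistic $\widehat T_{s,t}$ with $\E_f\widehat T_{s,t}=F(f)$. No
pilot estimator is used, and the zero set of $Df$ is never estimated.

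\subsection{Bias--variance tradeoff and the minimax rate}

\begin{proposition}[Bias and variance]\label{prop:bv}
Put $b=\tau^p+M^{-2\sigma}$. If $\kappa$ is small enough, then for all large $n$,
\[
|F(f)-T(f)|+\operatorname{Var}_f(\widehat T_{s,t})^{1/2}\lesssim\lambda_{n/t}+b,
\qquad f\in\F_s .
\]
The constants, including $\kappa$, can be chosen uniformly over any compact set of
admissible $s$.
\end{proposition}

Note that $b\asymp(n\log n)^{-\aF}+(\sqrt t/n)^{\aQ}$. For $t=1$ the bound is optimal.

\begin{theorem}[Minimax rate]\label{thm:main}
For every admissible $s$, as $n\to\infty$,
\[
\inf_{\widehat T}\Risk(\widehat T,\F_s)\asymp\Risk(\widehat T_{s,1},\F_s)\asymp
\rho_n(s):=\lambda_n+n^{-\aQ}+(n\log n)^{-\aF}.
\]
In particular, the rate $n^{-1/2}$ is attainable if and only if
\begin{equation}\label{eq:rootn}
p>r+\tfrac12,\qquad s\ge2r+\tfrac d4,\qquad (p-1)s\ge pr+\tfrac d2 .
\end{equation}
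If all three inequalities are strict, then $h_f=D^*\Psi(Df)$ belongs to $L^2$ and
\begin{equation}\label{eq:lin}
\sup_{f\in\F_s}\ n\,\E_f\Big(\widehat T_{s,1}-T(f)
-\frac1n\sum_{i=1}^n\big(h_f(X_i)-\E_fh_f(X_1)\big)\Big)^2\longrightarrow0 .
\end{equation}
\end{theorem}

In the last case the estimator is asymptotically normal, and its influence function is
the centered first variation of $T$. For the gradient,
$h_f=-p\operatorname{div}(|\nabla f|^{p-2}\nabla f)$ is a multiple of the
$p$-Laplacian of the density.

\begin{remark}[Even exponents]
If $p$ is even, then $\Phi_a=\Phi$ and only one band survives. For $s>r+d/2$ one also
has $\Psi(g)\in H^\sigma$. The flat and nodal terms then disappear from the proof,
leaving the classical rate $n^{-1/2}+n^{-\aQ}$. For $p=2$ this differs from the mean
squared error $n^{-4(s-r)/(2s+d+4r)}$ stated in \cite{Dur}. The latter is $o(1/n)$ for
large $s$, so it cannot be the minimax rate. We use no result of \cite{Dur}.
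\end{remark}

\begin{remark}[Scope]
We do not treat $p>2$ with $s\le r+d/2$, where $Df$ can be unbounded and the energy can
be infinite. We make no claim about computational cost.
\end{remark}

\section{Adaptive choice of the resolution levels}\label{sec:adapt}

Suppose now that $s$ is only known to lie in an interval $[s_-,s_+]$ of admissible
values.

\subsection{A Lepski-type procedure}

The relevant fluctuation level is
\[
\delta_n(s)=\lambda_{n/\log n}+\Big(\frac{\sqrt{\log n}}n\Big)^{\aQ}+(n\log n)^{-\aF},
\]
which is nonincreasing in $s$.

\begin{lemma}[Fluctuation bound]\label{lem:dev}
Split the sample into a sufficiently large fixed odd number of blocks of equal size,
discarding any remainder. Let $\overline T_s$ be the median of the estimators of
Section~\ref{sec:est} computed on the blocks, with $t$ equal to the logarithm of the
block size. There is a constant $C_1$ such that
\[
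\mathbb P_f\big(|\overline T_s-T(f)|>C_1\delta_n(s)\big)\lesssim n^{-2},
\qquad s\in[s_-,s_+],\ f\in\F_s .
\]
\end{lemma}

Let $\mathcal S_n=\{s_-+j/\log n:j\ge0\}\cap[s_-,s_+]$. Following \cite{Lep}, define
\[
\widehat s=\max\big\{s\in\mathcal S_n:\
|\overline T_s-\overline T_{s'}|\le2C_1\delta_n(s')
\text{ for all }s'\in\mathcal S_n,\ s'\le s\big\}.
\]
The set $\{s\in[s_-,s_+]:\alpha(s)\ge1/2\}$ is either empty or an interval
$[s_*,s_+]$. In the first case, let $\widetilde T=\overline T_{\widehat s}$. In the
second, let $\widetilde T$ be the point closest to $\widehat T_{s_*,1}$ in the interval
with center $\overline T_{\widehat s}$ and radius $C_2\delta_n(s_*)$, where $C_2$ is a
large constant. In both cases we finally clip $\widetilde T$ to the bounded interval
$[0,\sup_{\F_{s_-}}T]$.

\subsection{Adaptive risk bounds}

\begin{theorem}[Exact price of adaptation]\label{thm:adapt}
\leavevmode
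\begin{enumerate}
\item[(a)] Uniformly over $s\in[s_-,s_+]$,
\[
\Risk(\widetilde T,\F_s)\lesssim
\begin{cases}\rho_n(s),&\alpha(s)\ge1/2,\\ \delta_n(s),&\alpha(s)<1/2.\end{cases}
\]
\item[(b)] Let $\alpha(s)<1/2$. If a sequence of estimators satisfies
$\Risk(\widehat T,\F_{s'})\lesssim n^{-\alpha(s)-\varepsilon}$ for some $s'>s$ and
$\varepsilon>0$, then $\Risk(\widehat T,\F_s)\gtrsim\delta_n(s)$.
\end{enumerate}
\end{theorem}

Thus adaptation replaces $n$ by $n/\log n$ in the nodal regime and by
$n/\sqrt{\log n}$ in the quadratic regime. It is free in the flat and parametric
regimes, and also when the minimax rate is $\sqrt{\log n/n}$.

\section{An illustration: gradient energies on $\mathbb S^2$}\label{sec:ex}

Table~\ref{tab} specializes Theorem~\ref{thm:main} to $\int_{\mathbb S^2}|\nabla f|^p$.
Every regime occurs. For $p=5/4$, the first three terms of \eqref{eq:intro} would
predict root-$n$ estimation for $s\ge9$. The nodal term rules this out for every $s$.

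\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccc}
\toprule
$p$ & rate for admissible $s<s_c$ & $s_c$ & rate for $s\ge s_c$\\
\midrule
$1$ & $(n\log n)^{-(s-1)/(2s+2)}$ & $\infty$ & \\
$5/4$ & $(n\log n)^{-5(s-1)/(8s+8)}$ & $4+\sqrt{15}$ & $n^{-1/2+1/(8s)}$\\
$3/2$ & $(n\log n)^{-3(s-1)/(4s+4)}$ & $5$ & $\sqrt{\log n/n}$\\
$7/4$ & $(n\log n)^{-7(s-1)/(8s+8)}$ & $11/3$ & $n^{-1/2}$\\
$3$ & $n^{-2(s-1)/(2s+1)}$ & $5/2$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Minimax root mean squared error for the $p$-Dirichlet energy on $\mathbb S^2$.}
\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

We prove the analytic statements first, then the upper bounds, then the lower bounds.
The sample size is always assumed large.

\subsection{Analytic estimates}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Put $\mu=p-1$ and $\sigma'=\sigma\min\{\mu,1\}$.

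\medskip\noindent\textit{Reduction to the circle.}
As in \cite{DX}, we work along the orbits of the planar rotations. The group generated
by $\Omega_{ij}$ acts on $\mathcal H_\ell$ with integer frequencies $|k|\le\ell$. Let
$Z_{ij}^L$ be the projection onto its frequencies $|k|>L$, and let $c^2=1/(d(d+1))$.
For $w\in\mathcal H_\ell$,
\[
\ell^2\|w\|_2^2\le\sum_{i<j}\|\Omega_{ij}w\|_2^2
\le\tfrac12\ell^2\|w\|_2^2+\ell^2\sum_{i<j}\|Z^{c\ell}_{ij}w\|_2^2 .
\]
Hence $\|(I-P_L)w\|_2^2\le2\sum_{i<j}\|Z_{ij}^{cL}w\|_2^2$ for every $w\in L^2$.

Let $G_x$ be the restriction of $g$ to the orbit of $x$, as a function of the angle in
$\mathbb T$. Parseval's identity gives
$\int\|G_x\|_{H^\sigma(\mathbb T)}^2\dd x\lesssim\|g\|_{H^\sigma}^2$. It therefore
suffices to show, for $G:\mathbb T\to\R^m$ with $\|G\|_\infty\lesssim1$ if $\mu>1$, that
\[
\sum_{|k|>L}|\widehat{\Psi(G)}(k)|^2\lesssim\mathcal E L^{-2\beta},\qquad
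\mathcal E=1+\|G\|_{H^\sigma(\mathbb T)}^2 .
\]
Clearly $\|\Psi(G)\|_2^2\lesssim\mathcal E$. Let $\triangle_u^q$ be the difference of
order $q$ with step $u$. For $|k|>L$, the mean of $|e^{iku}-1|^{2q}$ over
$0\le u\le1/L$ is bounded below. So it is enough to prove, for some $q$ and all small
$u>0$, that
\begin{equation}\label{eq:diff}
\|\triangle_u^q\Psi(G)\|_2^2\lesssim\mathcal Eu^{2\beta}.
\end{equation}
If $\sigma\le1$, this holds with $q=1$, because $\Psi$ is H\"older continuous of order
$\min\{\mu,1\}$ on the range of $G$. Let $\sigma>1$. Decreasing $\sigma$ slightly, we
may assume $2\sigma\notin\mathbb Z$. Put $q=\lceil\sigma\rceil$.

\medskip\noindent\textit{Classification of arcs.}
Divide $\mathbb T$ into eight initial arcs and subdivide them dyadically. Let $I^*$ be
the concentric triple of an arc $I$, and let $[G]_{I^*}$ be the Gagliardo seminorm of
order $\sigma$ on $I^*$. Set
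\[
A(I)=\sup_{I^*}|G|,\qquad \omega(I)=|I|^{\sigma-1/2}[G]_{I^*},\qquad
\osc_IG=\operatorname{diam}G(I^*).
\]
These quantities are unchanged when $I$ is rescaled to unit length. After this
rescaling, the fractional Poincar\'e inequality gives a polynomial $P$ of degree less
than $q$ such that
\begin{equation}\label{eq:poinc}
\|G-P\|_{H^\sigma(I^*)}\lesssim\omega(I).
\end{equation}
The same bound holds in the uniform norm, and in $C^1$ if $\sigma>3/2$. We have
$\sum_{|I|=l}\omega(I)^2\lesssim\mathcal El^{2\sigma-1}$. Using H\"older's inequality if
$\mu<1$, and $A\lesssim1$ if $\mu>1$, we get for every $B$
\begin{equation}\label{eq:flatarcs}
\sum_{|I|=l,\ A(I)\le B\omega(I)}A(I)^{2\mu}\le C_B\,\mathcal E\,l^{2\sigma'-1}.
\end{equation}

Call $I$ \emph{regular} if $\inf_{I^*}|G|>C_0(\osc_IG+\omega(I))$. On a rescaled regular
arc, \eqref{eq:poinc} gives $\|G-G(u_0)\|_{H^\sigma(I^*)}\lesssim|G(u_0)|/C_0$ for
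$u_0\in I$. The space $H^\sigma(I^*)$ is a Banach algebra, and $\Psi$ is homogeneous and
analytic away from zero. If the constant $C_0$ is large, expanding $\Psi$ in a power
series at $G(u_0)$ thus gives $\|\Psi(G)\|_{H^\sigma(I^*)}\lesssim A(I)^\mu$. In the
original scale, this implies
\begin{equation}\label{eq:regular}
\int_I|\triangle_u^q\Psi(G)|^2\lesssim|I|\,A(I)^{2\mu}(u/|I|)^{2\sigma},
\qquad 0<u\le|I|/q .
\end{equation}
When $\sigma>3/2$, call $I$ \emph{transversal} if
$\inf_{I^*}|G'|>2\osc_IG'+\omega(I)/|I|$. Both properties pass to dyadic subarcs.

Let $\mathcal N_1$ be the family of arcs that are not regular. When $\sigma>3/2$, let
$\mathcal N_2$ be the family of arcs that are neither regular nor transversal. Note that
\begin{equation}\label{eq:nonreg}
A(J)\lesssim\osc_JG+\omega(J),\qquad J\in\mathcal N_1 .
\end{equation}
Put $S_k(l)=\sum_{I\in\mathcal N_k,\,|I|=l}A(I)^{2\mu}$. The main step is to prove
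\begin{equation}\label{eq:S1}
S_1(l)\lesssim\mathcal E\,l^{2\beta-1}.
\end{equation}

\medskip\noindent\textit{A recursion.}
Let $\eta$ be a small dyadic number and let $B$ be large in terms of $\eta$. Suppose
that $A(I)>B\omega(I)$. We claim that at most $C$ subarcs $J\subset I$ of length
$\eta|I|$ belong to $\mathcal N_k$, and that each of them has $A(J)\le C\eta^kA(I)$.
Here $C$ does not depend on $\eta$.

Normalize $|I|=A(I)=1$. The polynomial $P$ in \eqref{eq:poinc} then has norm of order
one and is within $C/B$ of $G$. Its nonzero components have at most $mq$ complex roots
altogether. For all but boundedly many $J$, the arc $J^*$ is at distance at least
$C'\eta$ from these roots. On such an arc, factorization gives
$|P_i'/P_i|\le q/(C'\eta)$ for each nonzero component, and $|P|\gtrsim\eta^q$. For a
large constant $C'$ it follows that $\osc_JP\le\inf_{J^*}|P|/(2C_0)$. Hence $J$ is
regular once $B$ is large. This proves the bound on the number of arcs.

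Every $J$ has $\osc_JG\lesssim\eta+1/B$ and $\omega(J)\le1/B$, so \eqref{eq:nonreg} gives
the claim for $k=1$. If $J\in\mathcal N_2$, then
\[
\sup_{J^*}|G'|\le3\osc_JG'+\omega(J)/|J|\lesssim\eta+1/B .
\]
Thus $\osc_JG\lesssim\eta^2$, which gives the claim for $k=2$.

Ancestors of arcs in $\mathcal N_k$ are in $\mathcal N_k$. The claim and
\eqref{eq:flatarcs} therefore yield
\[
S_k(\eta l)\le C\eta^{2k\mu}S_k(l)+C_\eta\,\mathcal E\,l^{2\sigma'-1}.
\]
On any fixed number of initial generations,
$S_k\lesssim\|G\|_\infty^{2\mu}\lesssim\mathcal E$. Choosing $\eta$ with
$C\eta^{2k\mu}\le\eta^\gamma/2$ and iterating, we obtain
\begin{equation}\label{eq:Sk}
S_k(l)\lesssim\mathcal E\,l^\gamma\qquad
\text{whenever }\gamma<2k\mu\text{ and }\gamma\le2\sigma'-1 .
\end{equation}
This proves \eqref{eq:S1} if $\beta<\mu+1/2$.

\medskip\noindent\textit{The endpoint.}
Let $\beta=\mu+1/2<\sigma'$. Then $\sigma>3/2$, and \eqref{eq:Sk} holds for $k=2$ with
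some $\gamma>2\mu$. Each $J\in\mathcal N_1\setminus\mathcal N_2$ lies in a maximal
transversal arc $I$. This arc is either initial or has its parent in $\mathcal N_2$.

Put $v=\inf_{I^*}|G'|$. On $I^*$ we have $|G'|\le3v/2$, and $e\cdot G'\ge v/2$ for a
fixed unit vector $e$. In particular $v\lesssim A(I)/|I|$. Since $\omega(J)\le v|J|$,
\eqref{eq:nonreg} gives $A(J)\lesssim v|J|$. As $e\cdot G$ increases at speed at least
$v/2$, only boundedly many subarcs of $I$ of a given length can satisfy this
inequality. Summing over the arcs $I$ according to their dyadic length $l'$, we find
\[
S_1(l)\lesssim S_2(l)+l^{2\mu}\Big(\mathcal E+\sum_{l'\ge l}(l')^{-2\mu}S_2(2l')\Big)
\lesssim\mathcal E\,l^{2\mu}.
\]
This is \eqref{eq:S1}.

\medskip\noindent\textit{Conclusion.}
Take a dyadic length $l$ with $qu\le l<2qu$. The arcs of length $l$ in $\mathcal N_1$
contribute at most $ClS_1(l)$ to the left side of \eqref{eq:diff}. The rest of
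$\mathbb T$ is covered by maximal regular arcs of length at least $l$. Each of these is
initial or has its parent in $\mathcal N_1$. By \eqref{eq:regular}, \eqref{eq:S1} and
$\beta<\sigma$,
\[
\|\triangle_u^q\Psi(G)\|_2^2\lesssim lS_1(l)+\mathcal El^{2\sigma}
+\sum_{l'\ge l}(l/l')^{2\sigma}\,l'S_1(2l')\lesssim\mathcal El^{2\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bands}]
By homogeneity we may take $a=1$. Let $j=\lceil p\rceil-1$. The derivative
$\nabla^j\Phi$ is globally H\"older continuous of order $p-j$, and all moments of
$\varphi$ of positive order vanish. Taylor's formula shows that $\Phi-\Phi_1$ is
bounded, and so is $\Psi-\nabla\Phi_1$ if $p>1$. If $p=1$, then $\Psi$ itself is
bounded. Similarly, $\nabla^{j+1}\Phi_1=\nabla^j\Phi*\nabla\varphi$ is bounded. The
bounded functions $\Phi_1-\Phi_2$ and $\nabla^{j+1}\Phi_1$ have spectrum in the unit
ball, so Bernstein's inequality bounds all their derivatives.
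\end{proof}

\subsection{Upper bounds}

In this subsection $\varepsilon$ is a small positive constant that may decrease from
line to line. The constants in factors $C^k$ and $n^{C\kappa}$ do not depend on $\kappa$.

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
\textit{The polynomials $Q_a$.}
By Lemma~\ref{lem:bands}, $|\nabla^k\Theta_a|\le C^ka^{p-k}$ for all $k\ge2$. If $p<2$
this holds on $\R^m$, and we let $B_a$ be the centered ball of radius $a\sqrt n\log n$.
If $p>2$ it holds on a fixed centered ball containing the ranges of $g$ and of all
$g_L$, and we let $B_a$ be that ball. In both cases $|z|/a\le\sqrt n\log n$ on $B_a$.
Moreover $g_L$ takes values in $B_a$ for $L\le L_a$. For $p<2$ this follows from
$\|g_L\|_\infty\lesssim L_a^{d/2}\le a\sqrt n\,x_a$.

For $z\in B_a$ and $k\le n$, Taylor's formula gives
\[
|\nabla^k(Q_a-\Theta_a)(z)|\le C^{n+1}a^{p-k}\frac{(|z|/a)^{n+1-k}}{(n+1-k)!}.
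\]
The right side is at most $e^{-n}a^{p-k}$ if $k\le n/2$, and at most
$C^{n+1}e^na^{p-k}$ otherwise. Consequently, on $B_a$,
\begin{equation}\label{eq:Q}
|\nabla^kQ_a|\le C^ka^{p-k}\quad(k\ge2),\qquad
|\nabla^k(Q_a-\Theta_a)|\le e^{-n}\quad(k=0,1).
\end{equation}
We may thus exchange $Q_a$ with $\Theta_a$, and $\nabla Q_a$ with $\nabla\Theta_a$, at an
exponentially small cost, which we omit.

\medskip\noindent\textit{Three sums.}
Put $V=M^{2r+d/2}/n$, so that $\sqrt t\,V=M^{-2\sigma}$. We claim that
\begin{equation}\label{eq:sums}
\sum_{\Lambda\in\mathcal L_a}(\Lambda L_{a,\Lambda})^{-\sigma}\lesssim L_a^{-2\sigma},
\qquad
\sum_{\Lambda\in\mathcal L_a}\Lambda^rL_{a,\Lambda}^{r+d/2}\lesssim nV,
\qquad
\sum_{a\in\mathcal A}a^{p-2}L_a^{-2\sigma}\lesssim b .
\end{equation}
In the first sum, the terms with $L_{a,\Lambda}=L_a$ are geometric. The others have
$\Lambda>M$ and equal $M^{-2\sigma}(M/\Lambda)^{(1-\vartheta)\sigma}$, so they add up to
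$O(M^{-2\sigma})$. The terms of the second sum are at most
$nV\min\{(\Lambda/M)^r,(M/\Lambda)^{d/4}\}$.

If $p<2$, the third sum is at most $\tau^2\sum_aa^{p-2}\lesssim\tau^p$. If $p>2$, then
\begin{equation}\label{eq:nuM}
\nu(M)\le M^{d/4-\sigma}\le n^{-\varepsilon}.
\end{equation}
The terms with $L_a=M$ add up to $O(M^{-2\sigma})$. The others have
$a<\bar a:=\nu(M)/\sqrt{\kappa\log n}$ and equal
\[
\tau^p(a/\tau)^\gamma=\bar a^{\,p-2}M^{-2\sigma}(a/\bar a)^\gamma,\qquad
\gamma=p-2-\frac{4\sigma}{2r+d}.
\]
Fix a small $\eta>0$. If $\gamma\le-\eta$, these terms add up to $O(\tau^p)$. Otherwise
each of these $O(\log n)$ terms is at most $\bar a^{\,p-2}\tau^{-\eta}M^{-2\sigma}$, and
their sum is $O(M^{-2\sigma})$ by \eqref{eq:nuM}. This proves \eqref{eq:sums}.

\medskip\noindent\textit{The first variation.}
Put $\sigma'=\sigma\min\{p-1,1\}$ and $h_N=D^*P_N\Psi(g)$. If $\sigma'>p-1/2$, take
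$\beta=p-1/2$. Otherwise take $\beta$ slightly smaller than $\sigma'$, or $\beta=0$ if
$p=1$, in such a way that
\begin{equation}\label{eq:slack}
(\sigma+\beta)/(2s)>\min\{\aQ,\aF\}.
\end{equation}
This is possible because $\sigma+\sigma'=\sigma\min\{p,2\}$. These conditions are open
in $s$. On a compact set of values of $s$, Proposition~\ref{prop:comp} is therefore
needed for only finitely many pairs of exponents, and its constant is uniform.

Dyadic summation of \eqref{eq:comp} gives
$\|h_N\|_2^2\lesssim\sum_{1\le\ell\le N}\ell^{2r-2\beta-1}$. Recall that
$N^{-s}=\sqrt{t/n}$. If $\beta=p-1/2$, we apply \eqref{eq:lambda}. Otherwise we bound
the sum by $C_\eta(1+N^{2(r-\beta+\eta)})$ with $\eta$ small, and apply
\eqref{eq:slack}. In both cases,
\begin{equation}\label{eq:hN}
N^{-\sigma-\beta}+N^{-s}\|h_N\|_2\lesssim\lambda_{n/t}+n^{-\varepsilon}b .
\end{equation}

\medskip\noindent\textit{Bias.}
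Taylor's formula at $g(x)$ and \eqref{eq:approx} give
\[
\int\Theta_a(g)=\int\Theta_a(g_{L_a})+\int\nabla\Theta_a(g)\cdot(g-g_{L_a})
+O(a^{p-2}L_a^{-2\sigma}).
\]
Write $g-g_{L_a}=\sum_\Lambda W_\Lambda g+(g-g_N)$. In the term containing
$W_\Lambda g$, replacing $\nabla\Theta_a(g)$ by $\nabla\Theta_a(g_{L_{a,\Lambda}})$ costs
$O(a^{p-2}(\Lambda L_{a,\Lambda})^{-\sigma})$. Sum over $a$ and use \eqref{eq:sums},
Lemma~\ref{lem:bands} and $N^{-\sigma}\le\tau$. This yields
\begin{equation}\label{eq:bias}
T(f)-F(f)=\int\Psi(g)\cdot(g-g_N)+O(b)=O(N^{-\sigma-\beta}+b),
\end{equation}
where the last step uses \eqref{eq:comp}. By \eqref{eq:hN}, the bias has the stated
order.

\medskip\noindent\textit{Hoeffding decomposition.}
Let $F_k(y_1,\dots,y_k)$ be the symmetric kernel of the $k$th derivative of $F$ at $f$.
Let $\pi_k$ center a kernel in each variable with respect to $f$, and let $U_k$ average
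it over distinct observations. Expanding the polynomial $F$ around the true coefficients
gives
\[
\widehat T_{s,t}-F(f)=\sum_{k=1}^nH_k,\qquad H_k=\frac1{k!}U_k(\pi_kF_k).
\]
Write $\|\cdot\|_{\mathbb P}$ for the norm of $L^2(\mathbb P_f)$. We have
$\|U_k(\pi_kF_k)\|_{\mathbb P}^2\le\binom nk^{-1}R^k\|F_k\|_2^2$ and
$n!/(n-k)!\ge(n/e)^k$. Therefore
\begin{equation}\label{eq:hoeff}
\|H_k\|_{\mathbb P}\le\frac{(eR/n)^{k/2}}{\sqrt{k!}}\,\|F_k\|_2 .
\end{equation}

\medskip\noindent\textit{The linear term.}
Differentiating \eqref{eq:F} gives
\[
F_1=D^*\sum_a\Big[P_{L_a}\nabla Q_a(g_{L_a})
+\sum_\Lambda W_\Lambda\nabla Q_a(g_{L_{a,\Lambda}})
+\sum_\Lambda P_{L_{a,\Lambda}}\big(\nabla^2Q_a(g_{L_{a,\Lambda}})W_\Lambda g\big)\Big].
\]
Replace the gradients in the first two terms by $\nabla\Theta_a(g)$, and note that
$P_{L_a}+\sum_\Lambda W_\Lambda=P_N$. For the third term, use
$L_{a,\Lambda}^r\Lambda^{-\sigma}\le\Lambda^rL_{a,\Lambda}^{-\sigma}$. We obtain
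\begin{equation}\label{eq:F1}
\|F_1-h_N\|_2\lesssim N^r\tau^{p-1}
+\sum_aa^{p-2}\sum_{\Lambda\in\mathcal L_a}\Lambda^rL_{a,\Lambda}^{-\sigma}
\lesssim N^sb,
\end{equation}
by $\Lambda^r\le N^s\Lambda^{-\sigma}$ and \eqref{eq:sums}. Together with
\eqref{eq:hN}, this gives $\|H_1\|_{\mathbb P}\lesssim\lambda_{n/t}+b$.

For later use, observe that the inner sum in \eqref{eq:F1} is also
$O(N^r\tau+N^sM^{-2\sigma})$. This follows by separating the terms with
$L_{a,\Lambda}=L_a$. Hence
\begin{equation}\label{eq:F1b}
\|F_1-h_N\|_2\lesssim N^s\tau^{p-2}(\tau N^{-\sigma}+M^{-2\sigma})
\lesssim n^{-\varepsilon}N^sb\qquad\text{if }p<2 .
\end{equation}

\medskip\noindent\textit{Higher-order terms.}
For $k\ge2$, the kernel $F_k$ is the symmetrization of a sum of kernels of the form
\begin{equation}\label{eq:kernel}
\int w(x)\big[K(x,y_1),K_L(x,y_2),\dots,K_L(x,y_k)\big]\dd x .
\end{equation}
They are of three types:
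\begin{enumerate}
\item[(i)] $w=\nabla^kQ_a(g_L)$, with $L=\Lambda=L_a$ and $K=K_L$;
\item[(ii)] $w=k\nabla^kQ_a(g_L)$, with $L=L_{a,\Lambda}$ and $K$ the kernel of
$DW_\Lambda$;
\item[(iii)] $w=\nabla^{k+1}Q_a(g_L)[W_\Lambda g]$, with $L=L_{a,\Lambda}$ and $K=K_L$.
\end{enumerate}
By \eqref{eq:Q}, $\|w\|_\infty\le C^ka^{p-k}$ in cases (i) and (ii). In case (iii),
$\|w\|_2\le C^ka^{p-k}\,\tau/a$, because $\|W_\Lambda g\|_2\le R\tau$.

Fix $y_2,\dots,y_k$ and apply the operator bound of \eqref{eq:basic} in $y_1$. Then
integrate the other variables using the kernel bound of \eqref{eq:basic}. This shows
that \eqref{eq:kernel} has $L^2$ norm at most $C^k\|w\|_2\Lambda^rL^{(r+d/2)(k-1)}$. By
\eqref{eq:sums} and \eqref{eq:hoeff},
\begin{equation}\label{eq:Hk}
\|H_k\|_{\mathbb P}\le\frac{C^k}{\sqrt{k!}}\,V\sum_{a\in\mathcal A}a^{p-2}x_a^{k-2},
\qquad k\ge2 .
\end{equation}
Now use $\sum_k(Cx)^k/\sqrt{k!}\lesssim e^{C^2x^2}$ and \eqref{eq:xa}, and take $\kappa$
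small. If $p<2$, we get
\begin{equation}\label{eq:rem1}
\Big\|\sum_{k\ge2}H_k\Big\|_{\mathbb P}\lesssim n^{C\kappa}\tau^{p-2}V
\le n^{C\kappa}\tau^p(L_0/M)^{2\sigma}\lesssim n^{-\varepsilon}b .
\end{equation}
If $p>2$, then $\|H_2\|_{\mathbb P}\lesssim V\le b$ and, by \eqref{eq:nuM},
\begin{equation}\label{eq:rem2}
\Big\|\sum_{k\ge3}H_k\Big\|_{\mathbb P}\lesssim
n^{C\kappa}V\sum_aa^{p-2}\min\{1,\nu(M)/a\}\lesssim n^{-\varepsilon}b .
\end{equation}
This completes the variance bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $t=\log n$, so that $\delta_n(s)\asymp\lambda_{n/t}+b$. It suffices to show that
$|\widehat T_{s,t}-T(f)|\lesssim\delta_n(s)$ outside an event of probability
$O(n^{-\varepsilon})$. Indeed, a median over more than $4/\varepsilon$ blocks then fails
with probability $O(n^{-2})$. The bias has been bounded, and Chebyshev's inequality
disposes of the terms in \eqref{eq:rem1} and \eqref{eq:rem2}. It remains to treat $H_1$,
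and also $H_2$ when $p>2$.

If $s\ge d/2$, then $\|F_1\|_\infty\lesssim\sqrt{n/t}\,\|F_1\|_2$ by \eqref{eq:basic}.
Bernstein's inequality, \eqref{eq:hN} and \eqref{eq:F1} give
$|H_1|\lesssim\sqrt{t/n}\,\|F_1\|_2\lesssim\delta_n(s)$ with probability at least
$1-2e^{-t}$. If $s<d/2$, then $p<2$ and
\begin{equation}\label{eq:smalls}
\aF\le\frac p2\cdot\frac\sigma{2s}<\frac\sigma{2s}\le\min\{\tfrac12,\aN\}.
\end{equation}
Thus $\lambda_{n/t}\lesssim n^{-\varepsilon}b$. By \eqref{eq:hN} and \eqref{eq:F1b},
$\|H_1\|_{\mathbb P}\lesssim n^{-\varepsilon}b$, and Chebyshev's inequality applies again.

Now let $p>2$. The kernels of type (iii) contribute to $H_2$ a variable of norm at most
$CV\sum_aa^{p-2}\tau/a\lesssim n^{-\varepsilon}b$. For the other kernels we use the
inequality of Gin\'e, Lata\l a and Zinn \cite{GLZ}; see also \cite[Theorem~3.4.8]{GN}.
It states that if $h$ is bounded, symmetric and centered in each variable, then with
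probability at least $1-Ce^{-t}$,
\[
|U_2(h)|\le\frac Cn\Big(\|h\|_2\,t^{1/2}+\|h\|_{2\to2}\,t
+\sup_y\|h(y,\cdot)\|_2\,\frac{t^{3/2}}{\sqrt n}+\|h\|_\infty\frac{t^2}n\Big),
\]
where the norms refer to the law of $X_1$.

A kernel of type (i) or (ii) has operator norm $O(w_0)$, where
$w_0=a^{p-2}\Lambda^rL^r$. It has degree at most $2\Lambda$ in one variable and at most
$L$ in the other. By \eqref{eq:basic}, its four norms above are bounded by constant
multiples of $w_0L^{d/2}$, $w_0$, $w_0\Lambda^{d/2}$ and $w_0(\Lambda L)^{d/2}$. These
bounds survive symmetrization and centering. Since $s>d/2$, we have $\Lambda^d\le n/t$
and $L\ge\min\{L_0,M^2/N\}\ge n^\varepsilon$. So the deviation bound is
$O(w_0L^{d/2}\sqrt t/n)$. There are $O(\log^2n)$ kernels, and by \eqref{eq:sums} their
bounds add up to $O(\sqrt t\,V)=O(b)$.
\end{proof}

\subsection{Lower bounds}

We begin with perturbations whose images under $D$ have disjoint supports, even when $D$
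is nonlocal.

\begin{lemma}\label{lem:bumps}
Fix a spherical cap. For large $L$ there are $J\asymp L^d$ smooth functions $\phi_k$ of
mean zero with the following properties. The functions $|D\phi_k|$ are rotated copies of
one another, have disjoint supports in the cap, and satisfy
$\|D\phi_k\|_q^q\asymp L^{-q\sigma-d}$ for each $q\ge1$. For $\theta\in\R^J$, the function
$\phi_\theta=\sum_k\theta_k\phi_k$ satisfies
\[
\|\phi_\theta\|_\infty\lesssim L^{-s}\max_k|\theta_k|,\qquad
L^s\|\phi_\theta\|_2+\|\phi_\theta^{(s)}\|_2\lesssim L^{-d/2}|\theta| .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, equal to one near $0$ and to zero on $[1,\infty)$. Put
$\chi_k(x)=\chi(L^2|x-\xi_k|^2)$, where the $\xi_k$ are $J\asymp L^d$ points of a smaller
cap at mutual distance at least $3/L$. For the gradient let $\gamma=1$. Otherwise choose
$\gamma\in(0,1]$ so that $\gamma+r/2$ is an integer. Define
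$\phi_k=L^{-s-2\gamma}(-\Delta)^\gamma\chi_k$.

Since $D(-\Delta)^\gamma$ is a differential operator, the supports of the $D\phi_k$ are
disjoint and $\|D\phi_k\|_\infty\lesssim L^{-\sigma}$. We have
$\|\chi_k\|_2\asymp L^{-d/2}$, $\|\nabla\chi_k\|_2\asymp L^{1-d/2}$ and $r+2\gamma\ge1$.
Jensen's inequality in the spectral expansion therefore gives
$\|D\phi_k\|_2\gtrsim L^{-\sigma-d/2}$. As the support has measure $O(L^{-d})$, the
estimates for $\|D\phi_k\|_q$ follow.

Let $u=\sum_k\theta_k\chi_k$. By disjointness,
$\|u^{(j)}\|_2\lesssim L^{j-d/2}|\theta|$ for even integers $j\ge0$, and hence for all
real $j\ge0$ by interpolation. This gives the $L^2$ bounds. The uniform bound is clear if
$\gamma=1$. If $\gamma<1$, it follows from
\[
(-\Delta)^\gamma u=c_\gamma\int_0^\infty(u-e^{v\Delta}u)\frac{\mathrm dv}{v^{1+\gamma}},
\qquad
\|u-e^{v\Delta}u\|_\infty\le\min\{2\|u\|_\infty,\ v\|\Delta u\|_\infty\}.\qedhere
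\]
\end{proof}

The next lemma uses the method of two priors from \cite{LNS,CL,HJM}. A contour shift
takes the place of the usual expansion in moments.

\begin{lemma}[Flat regime]\label{lem:flat}
We have $\inf_{\widehat T}\Risk(\widehat T,\F_s)\gtrsim(n\log n)^{-\aF}$.
\end{lemma}

\begin{proof}
Let $\psi\ne0$ be a function on $\R$ whose Fourier transform is smooth, even, nonnegative
and supported in $(-1,1)$. Put $\zeta(u)=\psi(u)\cos2u$. Then $\widehat\zeta\ge0$
vanishes near the origin, so $\int\zeta=0$. Away from the origin, the Fourier transform
of $|u|^p$ is $-2\Gamma(p+1)\sin(\pi p/2)|\xi|^{-p-1}$. Since $p$ is not even, it follows
that $\int|u|^p\zeta\ne0$. Normalize $\psi$ so that the positive and negative parts
$\zeta_\pm$ are probability densities.

Take $L=(C_3n\log n)^{1/(2s+d)}$ and $A=L^{s/2}$. Let $\pi_\pm$ be the laws with densities
$\zeta_\pm$, conditioned on $[-A,A]$. The discarded mass is smaller than any power of
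$1/n$. For $\theta\in[-A,A]^J$ and a small constant $c$, the function
$f_\theta=1+c\phi_\theta$ is a density that tends uniformly to one. Under
$\pi_\pm^{\otimes J}$, Chebyshev's inequality shows that, with probability tending to
one, $|\theta|^2\le CJ$ and hence $f_\theta\in\F_s$. It also shows that
\[
T(f_\theta)=c^p\|D\phi_1\|_p^p\sum_k|\theta_k|^p
=c^pJ\|D\phi_1\|_p^p\Big(\int|u|^p\zeta_\pm+o_P(1)\Big).
\]
The two centers differ by a quantity of order $L^{-p\sigma}$. An estimator with risk
$o(L^{-p\sigma})$ along a subsequence would thus give a consistent test between the two
mixtures. It remains to show that their total variation distance tends to zero.

Fix all coordinates of $\theta$ except $\theta_k=z$. Consider
$G(z)=f_\theta^{\otimes n}$ as a polynomial in $z$ with values in $L^1((\Sd)^n)$. We use
the inequality $|x+iy|\le x+y^2$, valid for $x\ge1/2$. If $C_3$ is large, then for
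$|u|\le A$ and $0\le v\le4\log n$,
\[
\|G(u+iv)\|_1\le\big(1+v^2\|\phi_k\|_2^2\big)^n
\le\exp\Big(\frac{Cv^2}{C_3\log n}\Big)\le e^{v/2}.
\]
By the Paley--Wiener theorem, $|\psi(z)e^{2iz}|\le C_je^{-v}(1+|u|)^{-j}$ for $z=u+iv$
with $v\ge0$, and for every $j$. Apply Cauchy's theorem on the rectangle
$[-A,A]\times[0,4\log n]$. For large $j$ this gives
\[
\Big\|\int_{-A}^AG(u)\psi(u)e^{2iu}\dd u\Big\|_1\lesssim n^{-2}+A^{-j}\lesssim n^{-2}.
\]
Taking real parts, we see that changing the law of one coordinate from $\pi_+$ to $\pi_-$
moves the mixture by $O(n^{-2})$ in total variation. Changing all $J$ coordinates in turn
moves it by $O(Jn^{-2})=o(1)$.
\end{proof}

The remaining bounds are constrained risk inequalities in the sense of \cite{BL}. They
serve for both theorems.

\begin{lemma}[Nodal and quadratic regimes]\label{lem:local}
Let $s'\ge s$ and $t\in\{1,\log n\}$. Suppose that either
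\begin{enumerate}
\item[(a)] $p>1$, $s>d/2$ and $z_n=\lambda_{n/t}$; or
\item[(b)] $p>2$ and $z_n=(\sqrt t/n)^{\aQ}$.
\end{enumerate}
Then, for every fixed $\eta>0$ and every estimator,
\[
\Risk(\widehat T,\F_s)+e^{\eta t}\,\Risk(\widehat T,\F_{s'})\gtrsim z_n .
\]
\end{lemma}

\begin{proof}
Let $f_0\in\F_{s'}$ be positive and let $\pi$ be a prior on $\F_s$. Let $\mathcal I^2$ be
the second moment, under $f_0$, of the likelihood ratio of the mixture. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cri}
\Big|\int T\dd\pi-T(f_0)\Big|\le\Risk(\widehat T,\F_s)+\mathcal I\,\Risk(\widehat T,\F_{s'}).
\end{equation}
Below, $u=x_{d+1}$, and $c_0,c>0$ are small constants.

\medskip\noindent\textit{Case (a).}
We first construct a smooth density $f_0$ for which $h_N=D^*P_N\Psi(Df_0)$ satisfies,
for large $N$,
\begin{equation}\label{eq:hlow}
\|h_N\|_2^2\gtrsim\sum_{1\le\ell\le N}\ell^{2r-2p}.
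\end{equation}
Let $G_\ell$ be the Gegenbauer polynomial of $\Sd$ with $G_\ell(1)=1$. For $\gamma>0$,
\[
\int_0^1u^\gamma G_\ell(u)(1-u^2)^{d/2-1}\dd u=
\frac{\sqrt\pi\,\Gamma(d/2)\,\Gamma(\gamma+1)}
{2^{\gamma+1}\,\Gamma\big(1+\frac{\gamma-\ell}2\big)\,
\Gamma\big(\frac{\gamma+\ell+d+1}2\big)} .
\]
This classical identity follows from Rodrigues' formula when $\gamma>\ell$, and in general
by analytic continuation. By the reflection formula, its modulus is of order
$|\sin(\pi(\ell-\gamma)/2)|\,\ell^{-\gamma-(d+1)/2}$ for large $\ell$. The function
$(\dim\mathcal H_\ell)^{1/2}G_\ell(u)$ has unit norm. Since $p$ is not even, we obtain for
large $\ell$
\[
\|\Pi_\ell(|u|^{p-2}u)\|_2\asymp\ell^{-p}\quad(\ell\text{ odd}),\qquad
\|\Pi_\ell|u|^p\|_2\asymp\ell^{-p-1}\quad(\ell\text{ even}).
\]
If $D=(-\Delta)^{r/2}$, take $f_0=1+c_0u$. Then $Df_0$ is a multiple of $u$, and the first
estimate gives \eqref{eq:hlow}.

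For the gradient, take $f_0=1+c_0A(u)$, where $A(u)$ has mean zero and
\[
A'(u)=u\,\chi(u)\,(1-u^2)^{(2-p)/(2p-2)} .
\]
Here $\chi\ge0$ equals one near $0$ and vanishes near $\pm1$, and both $\chi$ and
$\chi^{p-1}$ are smooth. The usual cutoffs built from $e^{-1/x}$ have these properties.
Since $|Du|^2=1-u^2$,
\[
\Psi(Df_0)=pc_0^{p-1}|u|^{p-2}u\,\chi(u)^{p-1}Du=c_0^{p-1}D\big(|u|^p+B(u)\big)
\]
with $B$ smooth. As $D^*D=-\Delta$, the second estimate gives \eqref{eq:hlow}.

Now take $N=(n/t)^{1/(2s)}$, and let $\pi$ be the point mass at
$f_1=f_0+cN^{-s}h_N/\|h_N\|_2$. The perturbation has mean zero and $H^s$ norm $O(c)$. Its
uniform norm is $O(N^{d/2-s})=o(1)$. Thus $f_1\in\F_s$. By convexity of $\Phi$,
\eqref{eq:hlow} and \eqref{eq:lambda},
\[
T(f_1)-T(f_0)\ge\int\Psi(Df_0)\cdot D(f_1-f_0)=cN^{-s}\|h_N\|_2\gtrsim c\,\lambda_{n/t}.
\]
Also $\mathcal I^2\le(1+2c^2t/n)^n\le e^{2c^2t}$. For small $c$, \eqref{eq:cri} gives the
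claim.

\medskip\noindent\textit{Case (b).}
Take $f_0=1+c_0u$ and a cap on which $|Df_0|$ is bounded below. Apply
Lemma~\ref{lem:bumps} with $L=M$. Let $\pi$ be the law of $f_0+c\phi_\theta\in\F_s$, where
the $\theta_k$ are independent random signs. For $p\ge2$,
\[
\tfrac12\big(|z+w|^p+|z-w|^p\big)\ge(|z|^2+|w|^2)^{p/2}\ge|z|^p+|z|^{p-2}|w|^2 .
\]
Hence $\int T\dd\pi-T(f_0)\gtrsim c^2M^{-2\sigma}=c^2z_n$. The matrix
$\Sigma_{kl}=\int\phi_k\phi_l/f_0$ has operator norm $O(M^{-2s-d})$. With $\theta'$ an
independent copy of $\theta$,
\[
\mathcal I^2=\E(1+c^2\theta^\top\Sigma\theta')^n
\le\E\exp\big(n^2c^4|\Sigma\theta'|^2/2\big)
\le\exp(Cc^4n^2M^{-4s-d})=e^{Cc^4t}.
\]
Again \eqref{eq:cri} gives the claim for small $c$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:bv} with $t=1$. For the lower bound,
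Lemma~\ref{lem:flat} gives the flat term. This term dominates the quadratic term if
$p<2$. It also dominates $\lambda_n$ if $p=1$ or $s\le d/2$, since then
$\aF<\sigma/(2s)\le\min\{1/2,\aN\}$, as in \eqref{eq:smalls}. In all remaining cases, the
missing terms are supplied by Lemma~\ref{lem:local} with $s'=s$ and $t=1$. The conditions
\eqref{eq:rootn} say that $\lambda_n=n^{-1/2}$, $\aQ\ge1/2$ and $\aF\ge1/2$.

If these inequalities are strict, then $b=o(n^{-1/2})$ and $\sigma\min\{p-1,1\}>r$. So
\eqref{eq:comp} holds with some $\beta>r$. It follows that $h_f\in L^2$ and
$\|h_f-h_N\|_2\lesssim N^{r-\beta}$. The bias is $o(n^{-1/2})$ by \eqref{eq:bias}, and
$\|F_1-h_f\|_2\to0$ by \eqref{eq:F1}. Finally,
$\|\sum_{k\ge2}H_k\|_{\mathbb P}\lesssim b$. All these bounds are uniform over $\F_s$,
which proves \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
(a) Let $f\in\F_s$, and let $s^\circ$ be the largest grid point not exceeding $s$. Then
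$\delta_n(s^\circ)\lesssim\delta_n(s)$. By Lemma~\ref{lem:dev}, outside an event of
probability $O(n^{-2}\log n)$, we have $|\overline T_{s'}-T(f)|\le C_1\delta_n(s')$ for
all grid points $s'\le s^\circ$. In that case $\widehat s\ge s^\circ$, and
\begin{equation}\label{eq:lepski}
|\overline T_{\widehat s}-T(f)|\le3C_1\delta_n(s^\circ)\le C_2\delta_n(s).
\end{equation}
Because of the clipping, the exceptional event adds only $o(n^{-1/2})$ to the risk.

Suppose that $\alpha(s)<1/2$. If $s_*$ exists, then $s<s_*$, and the projection step moves
the estimator by at most $C_2\delta_n(s_*)\le C_2\delta_n(s)$. So the risk is
$O(\delta_n(s))$.

Suppose that $\alpha(s)\ge1/2$. Then $f\in\F_{s_*}$. By \eqref{eq:lepski} at $s_*$, the
interval onto which we project contains $T(f)$ outside the exceptional event. There we have
$|\widetilde T-T(f)|\le|\widehat T_{s_*,1}-T(f)|$. The claim follows from
Theorem~\ref{thm:main}, since $\rho_n(s_*)\asymp\lambda_n\asymp\rho_n(s)$.

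(b) The largest term of $\delta_n(s)$ equals $n^{-\alpha(s)}$ times a power of $\log n$. If
it is the flat term, apply Lemma~\ref{lem:flat}. Otherwise, the comparison of exponents in
the previous proof shows that Lemma~\ref{lem:local} applies, with $t=\log n$ and
$z_n\asymp\delta_n(s)$. Take $\eta=\varepsilon/2$. Then
$e^{\eta t}\Risk(\widehat T,\F_{s'})=o(z_n)$, and therefore
$\Risk(\widehat T,\F_s)\gtrsim\delta_n(s)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives:
sharp best order of convergence estimates. \emph{Sankhy\=a Ser.~A}, 50:381--393, 1988.

\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density.
\emph{Ann. Statist.}, 23:11--29, 1995.

\bibitem{BS} G.~Bourdaud and W.~Sickel. Composition operators on function spaces with
fractional order of smoothness. \emph{RIMS K\^oky\^uroku Bessatsu}, B26:93--132, 2011.

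\bibitem{BL} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to
nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535, 1996.

\bibitem{CL} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and
optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39:1012--1041, 2011.

\bibitem{DX} F.~Dai and Y.~Xu. Moduli of smoothness and approximation on the unit sphere
and the unit ball. \emph{Adv. Math.}, 224:1233--1310, 2010.

\bibitem{Dur} C.~Durastanti. Adaptive estimation of Sobolev-type energy functionals on the
sphere. arXiv:2602.04823, 2026.

\bibitem{EL} S.~Efromovich and M.~Low. On optimal adaptive estimation of a quadratic
functional. \emph{Ann. Statist.}, 24:1106--1125, 1996.

\bibitem{GLZ} E.~Gin\'e, R.~Lata\l a and J.~Zinn. Exponential and moment inequalities for
$U$-statistics. In \emph{High Dimensional Probability II}, pages 13--38. Birkh\"auser, 2000.

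\bibitem{GN} E.~Gin\'e and R.~Nickl. \emph{Mathematical Foundations of Infinite-Dimensional
Statistical Models}. Cambridge University Press, 2016.

\bibitem{GL} A.~Goldenshluger and O.~V. Lepski. Minimax estimation of norms of a probability
density, I and II. arXiv:2008.10979 and arXiv:2008.10987, 2020.

\bibitem{HJM} Y.~Han, J.~Jiao and R.~Mukherjee. On estimation of $L_r$-norms in Gaussian
white noise models. \emph{Probab. Theory Related Fields}, 177:1243--1294, 2020.

\bibitem{Kat} D.~Kateb. On the boundedness of the mapping $f\mapsto|f|^\mu$, $\mu>1$, on
Besov spaces. \emph{Math. Nachr.}, 248/249:110--128, 2003.

\bibitem{KP} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density
using Haar wavelets. \emph{Ann. Statist.}, 24:485--507, 1996.

\bibitem{Lau} B.~Laurent. Estimation of integral functionals of a density and its
derivatives. \emph{Bernoulli}, 3:181--211, 1997.

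\bibitem{Lep} O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.}, 35:454--466, 1991.

\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a
regression function. \emph{Probab. Theory Related Fields}, 113:221--253, 1999.

\bibitem{Osw} P.~Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces.
\emph{Comment. Math. Univ. Carolin.}, 33:57--66, 1992.

\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence
functions and minimax estimation of nonlinear functionals. \emph{IMS Collections},
2:335--421, 2008.

\bibitem{ZL} F.~Zhou and P.~Li. A Fourier analytical approach to estimation of smooth
functions in Gaussian shift model. arXiv:1911.02010, 2019.

\end{thebibliography}
\end{document}
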